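# A SHORT CONVERGENCE PROOF FOR A SUBSPACE THREE-TERM CONJUGATE GRADIENT ALGORITHM ON STRONGLY CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Yang stated that their subspace three-term conjugate gradient method satisfies $\liminf\|g_k\|=0$ under the Wolfe line search, provided the gradient is Lipschitz continuous and strongly monotone near a bounded level set. We give a short, self-contained proof, which also yields $\sum\|g_k\|^2<\infty$ and a linear rate. It applies to runs with Wolfe steps along descent directions and curvature parameter $\sigma<1$, in which each new iterate is the Wolfe point or a point on the search ray that is no worse. Examples show that descent is not automatic, and that the statement is false if $\sigma=1$ or if Andrei's acceleration is applied without a test on the function value.

**Keywords.** three-term conjugate gradient method; subspace; Wolfe line search; global convergence; strong convexity.

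**AMS subject classifications.** 65K05; 90C06; 90C30.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is continuously differentiable and bounded below. Write $g=\nabla f$ and let $\|\cdot\|$ be the Euclidean norm. For iterates $x_k$, put

$$f_k=f(x_k),\quad g_k=g(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k .$$

Given a descent direction $d_k$, that is, $g_k^Td_k<0$, a Wolfe line search returns $z_k=x_k+\alpha_kd_k$ with $\alpha_k>0$ and

$$f(z_k)-f_k\le\rho\alpha_kg_k^Td_k, \tag{1.2}$$

$$g(z_k)^Td_k\ge\sigma g_k^Td_k, \tag{1.3}$$

where $0<\rho\le\sigma<1$. The strong Wolfe conditions replace (1.3) by $|g(z_k)^Td_k|\le\sigma|g_k^Td_k|$.

Convergence proofs for conjugate gradient methods on strongly convex functions go back to Polak and Ribière [8], who used exact line searches. Hager and Zhang [7] treated Wolfe line searches for their own method, by combining a bound $\|d_k\|\le C\|g_k\|$ with a sufficient descent property. Dai, Han, Liu, Sun, Yin and Yuan [4] showed that, for two-term methods with the strong Wolfe conditions, plain descent can replace sufficient descent.

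Chen and Yang [3], following Andrei [2], proposed the method STCG, whose directions have the form

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+a_ks_k+b_ky_k . \tag{1.4}$$

Their main result [3, Theorem 3.1] is that $\liminf\|g_k\|=0$ under Assumptions 3.1–3.3 below. They bound the coefficients in two cases, conclude that $\|d_k\|$ is bounded, and invoke a general convergence criterion [3, Lemma 3.3]. That criterion carries the substance of the argument. It is stated there without proof, and it requires the strong Wolfe conditions, which the theorem does not assume.

Our proof needs no such criterion. We observe that the term $b_ky_k$ merely applies a uniformly positive definite matrix to $-g_{k+1}$. One inner product then gives

$$\|g_{k+1}\|\le C(\delta_k+\delta_{k+1}),\qquad \delta_k=-\frac{g_k^Td_k}{\|d_k\|},$$

and the Wolfe conditions make $\delta_k$ square summable. The idea of testing the recurrence against the gradient, so that two consecutive slopes appear, is taken from [4]. The summability argument is the classical one of Wolfe [10] and Zoutendijk [11], and we include it.

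The statement in [3] needs some care. Our theorem covers the iteration analysed there, under the same assumptions on $f$, and also a safeguarded form of its acceleration step. It does not cover unsafeguarded acceleration or the endpoint $\sigma=1$, because the statement is false in both cases.

Section 2 describes the algorithm, and Section 3 contains the whole convergence proof. Section 4 gives the counterexamples, on which the proof does not depend. Section 5 concludes.

## 2. The subspace three-term conjugate gradient algorithm

Put $\tau_k=s_k^Ty_k/\|y_k\|^2$. STCG uses one of two pairs of coefficients in (1.4).

**Case I.**

$$a_k=\frac{g_{k+1}^Ty_k}{s_k^Ty_k},\qquad b_k=0. \tag{2.1}$$

**Case II.**

$$a_k=\frac{g_{k+1}^Ty_k}{\|y_k\|^2},\qquad b_k=(1-\tau_k)a_k . \tag{2.2}$$

Formula (2.2) is the pair printed in [3, (2.16)], namely

$$a_k=\frac{g_{k+1}^Ty_k}{s_k^Ty_k}-(\gamma_0-1)\frac{g_{k+1}^Ty_k}{\|y_k\|^2},\qquad b_k=(\gamma_0-1)\frac{(s_k^Ty_k)(g_{k+1}^Ty_k)}{\|y_k\|^4},$$

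after substitution of the definition $\gamma_0=1/\tau_k$. In [3], Case I is selected when $g_{k+1},s_k$ are linearly independent and $y_k$ lies in their span, and Case II when the three vectors are independent. The selection rule plays no part in our proof.

**Algorithm 2.1.**

*Step 0.* Choose $x_0$ and $0<\rho\le\sigma<1$. Set $d_0=-g_0$ and $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Find $z_k$ by a Wolfe line search along the descent direction $d_k$.

*Step 3.* Choose $x_{k+1}=x_k+t_kd_k$ with $t_k>0$ and

$$f(x_{k+1})\le f(z_k). \tag{2.3}$$

*Step 4.* Form $d_{k+1}$ by (1.4), using (2.1), (2.2), or the restart $a_k=b_k=0$. Increase $k$ by one and return to Step 1.

REMARK 2.1. The lemmas used in [3] concern the update $x_{k+1}=z_k$, which satisfies (2.3). The algorithm there also lists the acceleration of Andrei [1], which moves to

$$\hat x_k=x_k+\xi_k\alpha_kd_k,\qquad \xi_k=\frac{-g_k^Td_k}{(g(z_k)-g_k)^Td_k}. \tag{2.4}$$

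As printed in [3], this move is made only if $-\alpha_ky_k^Td_k>0$, although $y_k$ has not yet been computed. If $y_k$ is evaluated at the Wolfe point, as $g(z_k)-g_k$, then (1.3) makes the test fail, so $x_{k+1}=z_k$ and our theorem applies.

The intended vector is presumably $g_k-g(z_k)$, and then $x_{k+1}=\hat x_k$ at every step. Proposition 4.1 shows that this version need not converge. Taking the better of $z_k$ and $\hat x_k$ restores (2.3).

REMARK 2.2. Here, as in [3], a Wolfe line search presupposes a descent direction. Thus $g_k^Td_k<0$ is part of the hypothesis that the algorithm generates a sequence. The claim in [3, Lemma 2.1] that descent always holds is not valid for inexact searches; see Example 4.1(a). The restart in Step 4 is optional. Using it whenever descent fails prevents any breakdown.

## 3. Convergence analysis

The assumptions on $f$ are those of [3].

ASSUMPTION 3.1. *The set $\Omega=\{x: f(x)\le f_0\}$ is bounded.*

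ASSUMPTION 3.2. *There are a neighborhood $N$ of $\Omega$ and a constant $L>0$ with $\|g(x)-g(x')\|\le L\|x-x'\|$ for $x,x'\in N$.*

ASSUMPTION 3.3. *There is a constant $\mu>0$ with $(g(x)-g(x'))^T(x-x')\ge\mu\|x-x'\|^2$ for $x,x'\in N$.*

We may take $\mu\le1\le L$. Set $K=L^2/\mu$ and $c=\rho(1-\sigma)/L$.

The set $\Omega$ is convex, even if $N$ is not. Otherwise there would be a segment $[x,x']$ with $f=f_0$ at its ends and $f>f_0$ inside. Then $g(x)^T(x'-x)\ge0\ge g(x')^T(x'-x)$, contrary to Assumption 3.3. Integrating Assumption 3.3 along segments therefore gives

$$f(x')\ge f(x)+g(x)^T(x'-x)+\frac\mu2\|x'-x\|^2,\qquad x,x'\in\Omega. \tag{3.1}$$

By (1.2) and (2.3), all the points $x_k$ and $z_k$ lie in $\Omega$. We first record what the line search provides.

LEMMA 3.1. *Under Assumptions 3.1–3.3, every step of Algorithm 2.1 satisfies*

$$c\,\delta_k^2\le f_k-f_{k+1},\qquad |g_{k+1}^Ts_k|\le3K\delta_k\|s_k\|, \tag{3.2}$$

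*where $\delta_k=-g_k^Td_k/\|d_k\|>0$.*

*Proof.* By (1.3) and Assumption 3.2,

$$(1-\sigma)\delta_k\le\frac{(g(z_k)-g_k)^Td_k}{\|d_k\|}\le L\alpha_k\|d_k\|.$$

Hence (2.3) and (1.2) give $f_k-f_{k+1}\ge\rho\alpha_k\|d_k\|\delta_k\ge c\,\delta_k^2$.

Since $g_k^Ts_k=-\delta_k\|s_k\|$ and $f_{k+1}\le f_k$, inequality (3.1) gives $\|s_k\|\le2\delta_k/\mu$. Therefore

$$|g_{k+1}^Ts_k|\le|g_k^Ts_k|+|y_k^Ts_k|\le(\delta_k+L\|s_k\|)\|s_k\|\le3K\delta_k\|s_k\|.\qquad\blacksquare$$

THEOREM 3.1. *Let Assumptions 3.1–3.3 hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.1. (Thus $\sigma<1$, each $d_k$ is a descent direction, and (2.3) holds, for instance with $x_{k+1}=z_k$.) Then*

$$\sum_{k=0}^\infty\|g_k\|^2<\infty,\qquad\text{and in particular}\qquad\lim_{k\to\infty}\|g_k\|=0 .$$

*Proof.* Write (1.4) as

$$d_{k+1}=-H_kg_{k+1}+a_ks_k,$$

where $H_k=I-(1-\tau_k)y_ky_k^T/\|y_k\|^2$ in Case II and $H_k=I$ otherwise. The matrix $H_k$ is symmetric, with eigenvalues in $\{1,\tau_k\}$.

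Assumptions 3.2 and 3.3 give $s_k^Ty_k\ge\mu\|s_k\|^2>0$ and $\mu\|s_k\|\le\|y_k\|\le L\|s_k\|$. Consequently

$$K^{-1}\le\tau_k\le K,\qquad |a_k|\,\|s_k\|\le K\|g_{k+1}\|,$$

and hence $\|d_{k+1}\|\le2K\|g_{k+1}\|$. Taking the inner product of the recurrence with $g_{k+1}$ and using (3.2), we obtain

$$\begin{aligned}K^{-1}\|g_{k+1}\|^2\le g_{k+1}^TH_kg_{k+1}&=a_k\,g_{k+1}^Ts_k+\delta_{k+1}\|d_{k+1}\|\\&\le(3K^2\delta_k+2K\delta_{k+1})\|g_{k+1}\|.\end{aligned}$$

Thus

$$\|g_{k+1}\|\le3K^3(\delta_k+\delta_{k+1}). \tag{3.3}$$

Finally, (3.2) telescopes to $\sum\delta_k^2\le(f_0-\inf f)/c<\infty$. ∎

The same inequality gives a rate.

COROLLARY 3.1. *Under the hypotheses of Theorem 3.1, put $e_k=f_k-\min f$ and $C=9K^6/(\mu c)$. Then*

$$e_{k+2}\le\frac{C}{1+C}\,e_k\qquad(k\ge0).$$

*Proof.* The minimum of $f$ is attained in the compact set $\Omega$. Minimizing the right side of (3.1) over $x'$ shows that $e_k\le\|g_k\|^2/(2\mu)$. By (3.3) and (3.2),

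$$e_{k+2}\le e_{k+1}\le\frac{9K^6}{\mu}(\delta_k^2+\delta_{k+1}^2)\le C(e_k-e_{k+2}).\qquad\blacksquare$$

## 4. Counterexamples

This section explains the restrictions in Theorem 3.1. All the examples are planar, and the selection rule of [3] chooses Case I throughout.

We begin with the acceleration step. The construction uses convex interpolation by a maximum of affine functions, as in [9], and a rotationally symmetric cycle, as in the heavy-ball counterexamples of [6]. Related examples based on the conjugacy relation $y_k^Td_{k+1}=0$ appear in [5].

PROPOSITION 4.1. *Let $0<\rho\le\frac12\le\sigma<1$, which includes the values $\rho=0.35$, $\sigma=0.5$ used in [3]. Replace Step 3 by $x_{k+1}=\hat x_k$. There are a smooth, strongly convex $f:\mathbb R^2\to\mathbb R$ with Lipschitz gradient and a run, with descent directions and strong Wolfe steps, such that $\|g_k\|=8\sqrt2$ for all $k\ge1$.*

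*Proof.* Let $R(u,v)=(-v,u)$. To each of the ten points $w$ below, where $j=0,1,2,3$, attach the affine function $\ell_w(x)=p_w^Tx-c_w$.

| $w$ | $p_w$ | $c_w$ | $\ell_w(w)$ | $\max_{w'\ne w}\ell_{w'}(w)$ |
|---|---|---|---|---|
| $R^j(1,-1)$ | $R^j(8,-8)$ | $16$ | $0$ | $-2$ |
| $R^j(1,0)$ | $R^j(9,-4)$ | $15$ | $-6$ | $-8$ |
| $(4,-2)$ | $(11,-7)$ | $20$ | $38$ | $32$ |
| $(7,-3)$ | $(24,-8)$ | $100$ | $92$ | $78$ |

Each $\ell_w$ is strictly the largest at its own point. So, for small $\eta>0$, the function

$$F(x)=\max_w\big\{\ell_w(x)+\eta\|x-w\|^2\big\}$$

coincides near each $w$ with the term indexed by $w$. Moreover $F-\eta\|x\|^2$ is a maximum of finitely many affine functions, so it is convex and Lipschitz.

Let $f$ be the convolution of $F$ with a smooth, even probability density of sufficiently small support. Then $f$ is smooth and strongly convex, its Hessian is bounded, and $g(w)=p_w$ at all ten points.

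We claim that the following is a run:

$$x_0=(7,-3),\qquad x_k=R^{k-1}(1,-1)\quad(k\ge1),\qquad z_k=\tfrac12(x_k+x_{k+1}).$$

First, $d_0=(-24,8)=4s_0$. Formula (2.1) gives $a_0=-\frac43$ and $d_1=(0,\frac{16}3)=\frac83s_1$. It then gives $a_1=4$ and $d_2=(-8,0)=4s_2$. By rotation, $d_k=4s_k$ for all $k\ge2$. At every step $g_{k+1}$ and $s_k$ are independent, so Case I is the one selected.

The pair $(g_k^Ts_k,\ g(z_k)^Ts_k)$ equals $(-160,-80)$ for $k=0$ and $(-16,-8)$ for $k\ge1$. Hence

$$g(z_k)^Td_k=\tfrac12g_k^Td_k<0.$$

This gives descent and the strong curvature condition. Convexity gives

$$f(z_k)-f_k\le\alpha_kg(z_k)^Td_k=\tfrac12\alpha_kg_k^Td_k,$$

so (1.2) holds. Finally $\xi_k=2$, and thus $\hat x_k=x_{k+1}$. The claim follows, and $g_k=R^{k-1}(8,-8)$ for $k\ge1$. ∎

The other two restrictions can be seen on a quadratic.

EXAMPLE 4.1. Let $f(u,v)=\frac12(u+v)^2+\frac12v^2$, $x_0=(2,-1)$ and $x_{k+1}=z_k$. Write $g_k=(p_k,q_k)$, so that $g_0=(1,0)$. Formula (2.1) gives

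$$d_k=-(p_k+q_k)(1,0)\quad(k\text{ even}),\qquad d_k=q_k(1,-1)\quad(k\text{ odd}).$$

(a) *Descent can fail.* The steps $\alpha_0=\frac9{10}$ and $\alpha_1=\frac23$ satisfy the strong Wolfe conditions for $\rho=0.35$, $\sigma=0.5$. They give $g_1=(0.1,-0.9)$, $g_2=(0.1,-0.3)$ and $d_2=(0.2,0)$. Thus $g_2^Td_2>0$, and no positive step along $d_2$ satisfies (1.2).

(b) *The value $\sigma=1$ must be excluded.* This value is formally allowed in [3], and for it (1.3) holds automatically by convexity. Let $\rho<1$, and choose each $\alpha_k\in(0,1)$ so small that (1.2) holds and $\|y_k\|\le2^{-k-2}$. Then $p_k>\frac12>|q_k|$.

Even steps decrease $q_k$ and odd steps multiply it by $1-\alpha_k$, so $q_k<0$ for $k\ge1$. The slope $g_k^Td_k$ is $-p_k(p_k+q_k)$ or $q_k(p_k-q_k)$, and is therefore negative. Hence the run continues indefinitely, with $\|g_k\|>\frac12$.

## 5. Conclusion

Under Assumptions 3.1–3.3, the convergence of STCG follows from the single estimate (3.3), which bounds each gradient by two consecutive directional slopes. The proof uses only the weak Wolfe conditions with $\sigma<1$ along descent directions, and it gives convergence of the whole gradient sequence together with a linear rate for the function values. The acceleration step may be retained if its point is accepted only when it is no worse than the Wolfe point. Without that test the method can cycle.
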